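# The Optimal Bayesian Regret of Adaptive Sensor Placement under Cox Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential placement of $U$ sensors on an interval, where events follow a Poisson process of unknown rate and are seen only where a sensor is placed. The rate has a Gaussian Cox prior of Matérn smoothness $\nu>0$. For the logistic and softplus links we show that the optimal Bayesian regret over $T\ge U$ rounds is
$$\min\{U\,T^{\nu/(2\nu+1)},\;T^{1/(2\nu+1)}\}$$
up to logarithmic factors, and that Thompson sampling attains it without tuning. The same holds for the exponential link up to a factor $T^{o(1)}$. The lower bound applies even to a decision-maker who sees every event. For a fixed number of sensors the exponent never exceeds $1/3$. It is largest at $\nu=1$ and tends to zero for very rough priors as well as for very smooth ones.

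## 1 Introduction

Events arrive on a line according to a Poisson process whose rate is unknown. In each round a decision-maker covers part of the line with at most $U$ sensors, pays for the length covered, and is rewarded for the events that fall inside. Events elsewhere are not recorded, so each placement determines both the reward and what can be learned.

Grant et al. (2019) formulated this problem as a continuum-armed bandit. They combined Thompson sampling (TS) with a histogram prior on a gradually refined mesh and gave an $\tilde O(T^{2/3})$ bound on the Bayesian regret. They noted that no lower bound was available. They also proposed replacing the histogram by a Cox process, the standard Bayesian model for such data, and left its regret analysis open.

We give matching upper and lower bounds for Cox priors of every Matérn smoothness $\nu$. For fixed $U$, the optimal Bayesian regret and the regret of TS both have exponent
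$$\frac{\min(\nu,1)}{2\nu+1}.$$
Below $\nu=1$, therefore, a rougher rate is harder to estimate but easier to act on. This is caused by the limit on the number of sensors, and it disappears when sensors are plentiful.

The reason is that the decision-maker needs to locate only $2U$ endpoints. A rough rate crosses the cost level in very many places, but few of them are serious candidates. If a nearly optimal action has an endpoint somewhere, then a small local change of the rate gives the optimal action an endpoint there. The prior hardly distinguishes the two rates, and the optimal action has only $2U$ endpoints.

Section 2 discusses earlier work. Section 3 defines the model and the policy, and Section 4 gives the regret bounds. The remaining proofs are in the appendices.

### 1.1 Principal Contributions

We contribute: (i) a regret bound for TS with an exact Cox process posterior, for every $\nu>0$ and uniformly in $U$; (ii) a matching lower bound for all policies under the same prior; (iii) the consequence that regret is not monotone in smoothness; and (iv) a method for counting the places where nearly optimal actions disagree, by comparing them with the endpoints of the optimal action.

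## 2 Related Work

Besides Grant et al. (2019), sensing of Poisson events has been studied on a fixed grid by Grant et al. (2020). Grant and Szechtman (2021) obtain $\tilde O(T^{2/3})$ regret on a continuum with imperfect detection. Mutný and Krause (2021) prove sublinear regret for optimistic policies when the rate lies in a reproducing kernel Hilbert space. Mutný and Krause (2022) implement TS for Cox processes and evaluate it empirically. Posterior contraction under full observation is treated by Kirichenko and van Zanten (2015).

General bandit results do not give our rates. Information-gain bounds for Gaussian process bandits (Srinivas et al., 2010) and gap-free bounds for semi-bandits (Wagenmaker et al., 2021) are of order at least $\sqrt T$. With noisy point evaluations of a smooth Gaussian process, $\sqrt T$ is unavoidable (Scarlett, 2018). Without a limit on $U$, the decisions at different locations decouple and the problem resembles a nonparametric contextual bandit. There, $T^{1/(2\nu+1)}$ is the minimax rate in one dimension under a margin condition of exponent one (Rigollet and Zeevi, 2010; Hu et al., 2022). The sensor limit couples distant locations, and for $\nu<1$ it changes the exponent.

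Our proof uses the exchangeability of the truth and a posterior sample, as in Russo and Van Roy (2014). Lemma 1 is an exchange property of the kind underlying greedy algorithms for maximum-scoring segments (Csűrös, 2004; Grant et al., 2019). Lemma 6 is a continuous version of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). Counting near-optimal points of a random function also underlies the analysis of Brownian optimisation by Grill et al. (2018).

## 3 Model and solution

### 3.1 Reward and regret

Given a rate $\lambda$ on $[0,1]$, the rounds produce independent Poisson processes with that rate. An *action* is a union of at most $U$ subintervals of $[0,1]$. We identify sets that differ by a null set, so the components of an action are disjoint closed intervals of positive length. In round $t$ the decision-maker chooses an action $A_t$ and sees the locations of the events in it.

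Let $C>0$ be the cost per unit length and put $g=\lambda-C$. For any function $\psi$ write $\psi(B)=\int_B\psi$. The expected reward of $B$ is then $g(B)$. Let $V(g)=\max_B g(B)$, and call an action *$z$-optimal* if its reward is at least $V(g)-z$.

Fix a measurable choice of maximiser $A(g)$ and write $A=A(g)$. For continuous $g$, every endpoint of $A(g)$ in $(0,1)$ is a zero of $g$. The Bayesian regret is
$$BReg(T)=\sum_{t=1}^T\mathbb E\,[g(A)-g(A_t)].$$

### 3.2 Inference

The prior is $\lambda=\phi(f)$. Here $f$ is a centred stationary Gaussian process on $\mathbb R$ whose spectral density satisfies
$$S(\omega)\asymp(1+|\omega|)^{-2\nu-1},\qquad \nu>0 .$$
This includes every Matérn kernel.

The link $\phi$ is smooth, with $\phi>0$, $\phi'>0$ and $\phi(u)=C$ for some $u$. We assume that $1/\phi'$ and each derivative of $\phi$ grow at most exponentially. Put
$$L=\begin{cases}\log T&\text{if each derivative of }\phi\text{ is bounded},\\ \exp\sqrt{\log T}&\text{otherwise.}\end{cases}$$
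The first case includes the softplus link and the logistic link of Adams et al. (2009). The second includes the log-Gaussian Cox process of Møller et al. (1998).

Constants depend only on $S$, $\phi$ and $C$, and $\lesssim$ hides a constant. We write $a\preceq b$ if $a\le L^Kb$ for a constant $K$ and all large $T$.

### 3.3 Thompson sampling

**Algorithm 1.** For $t\ge1$:

- Draw $\lambda_t$ from the posterior given the first $t-1$ rounds, and put $g_t=\lambda_t-C$.
- Play $A_t=A(g_t)$ and observe the events in $A_t$.

Given the past, $g$ and $g_t$ are independent and identically distributed. We write $D_t=g-g_t$.

### 3.4 Comparing actions by elementary moves

The *pieces* of two actions $A,A'$ are the components of $A\setminus A'$ and of $A'\setminus A$. There are at most $4U$ of them. Let $e(J)\in\{0,1,2\}$ count the ends at which a piece $J$ touches a component of $A\cap A'$. The *index* of $J$ is $1-e(J)$ if $J\subseteq A'$, and $e(J)-1$ if $J\subseteq A$.

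Counting from the left, pair the $i$th piece of index $1$ with the $i$th piece of index $-1$ whenever both exist. Paired pieces are *partners*. A *move* is such a pair or an unpaired piece. Interchanging $A$ and $A'$ does not change the moves.

**Lemma 1.** *For each move $M$, both $A\triangle M$ and $A'\triangle M$ are actions. If $J$ has index $-1$, then $A\triangle J$ is an action, and $J$ is either contained in $A$ or is an entire gap between two components of $A$.*

*Proof.* Let $c(\cdot)$ count components. The union of $A\cap A'$ with any collection of pieces has at most $c(A\cap A')+\sum(1-e(J))$ components. Equality holds for $A$ and for $A'$, since two pieces of the same action never touch.

Hence flipping pieces of total index $i$ leaves at most $c(A)+i$ components in $A$ and at most $c(A')-i$ in $A'$. This settles moves of total index zero. The indices of all pieces sum to $c(A')-c(A)$. So an unpaired piece of index $1$ exists only if $c(A)<c(A')\le U$, and flipping it is feasible. Index $-1$ is symmetric. The last sentence follows from the same count and the definition of the index. ∎

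## 4 Regret Bounds

Define
$$\mathcal R=\min\{U\,T^{\nu/(2\nu+1)},\,T^{1/(2\nu+1)}\},\qquad h=T^{-1/(2\nu+1)},\qquad b=h^\nu .$$

**Theorem 1.** *For every $\nu>0$, uniformly in $1\le U\le T$, Algorithm 1 satisfies $BReg(T)\preceq\mathcal R$.*

**Theorem 2.** *For every $\nu>0$, uniformly in $1\le U\le T$, every policy satisfies $BReg(T)\succeq\mathcal R$. This remains true if the policy knows $T$ and sees all events in $[0,1]$, whatever its actions.*

The resulting exponents of $T$ include the following.

| $\nu$ | $1/4$ | $1/2$ | $1$ | $3/2$ | $5/2$ |
|---|---|---|---|---|---|
| $U$ fixed | $1/6$ | $1/4$ | $1/3$ | $1/4$ | $1/6$ |
| $U=T$ | $2/3$ | $1/2$ | $1/3$ | $1/4$ | $1/6$ |

For intuition, $T$ rounds resolve the rate down to length $h$ and height $b$. When $\nu\le1$, each endpoint is misplaced by about $h$, at a cost of $bh$ per round. When $\nu>1$, it is misplaced by about $b$, at a cost of $b^2$. Theorem 2 is proved in Appendix B.

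*With high probability* means outside an event of probability $T^{-K_0}$, where the constant $K_0$ is as large as we need. Such events contribute $O(1)$ to the regret, because $\sup|g|$ has all moments. We discard them without further comment. A *cell* is a dyadic subinterval of $[0,1]$ of length at least $T^{-3}$.

*Proof of Theorem 1.* For a piece $J$ of $A$ and $A_t$, let
$$z_J=\max\{|D_t(I)|: I\subseteq J\text{ an interval}\}.$$
Let $M$ be a move and put $s=1_A-1_{A_t}$. Since $A_t\triangle M$ is an action and $A_t$ is optimal for $g_t$, we have $\int_M s\,g_t\le0$. Therefore
$$0\le g(A)-g(A\triangle M)=\int_M s\,g\le\sum_{J\in M}z_J. \tag{1}$$
Summing over moves bounds the regret of round $t$ by $\sum_Jz_J$.

The *leader* of a move is its piece with the larger $z_J$. The *top* piece of a round is the piece with the largest $z_J$ overall. Ties go to the leftmost piece. Call a leader *charged* if $J\subseteq A_t$ and $z_J\ge T^{-2}$. The *cost* of a collection of pieces is the sum of their $z_J$ over all rounds.

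Interchanging $g$ and $g_t$ preserves their joint law, the leaders and the values $z_J$. It swaps the leaders in $A$ with those in $A_t$. Hence
$$BReg(T)\le4\,\mathbb E[\text{cost of the charged pieces}]+O(1). \tag{2}$$

A charged piece is sensed, so the error on it cannot be repeated often.

**Lemma 2.** *With high probability the following hold.*

*(a) For every interval $W$ and every $z\ge T^{-2}/2$, the charged pieces $J\subseteq W$ with $z\le z_J<2z$ cost $\preceq|W|/z$.*

*(b) For every cell $Q$ and every $\Delta>0$,*
$$\sum_{t\le T}|A_t\cap Q|\,\mathbb I\{|D_t|\ge\Delta\text{ throughout }Q\}\preceq\Delta^{-2}.$$

Part (a) alone gives regret $\preceq\sqrt{UT}$. The improvement comes from showing that charged pieces can occur in only a few places.

Put $w_0=\exp(-\log^{3/4}T)$. This is $T^{-o(1)}$, and it is eventually smaller than every fixed power of $1/L$. A charged piece is *coarse* if its move contains a piece of length at least $w_0$, and *fine* otherwise.

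**Lemma 3.** *The coarse charged pieces have expected cost at most $T^{o(1)}$.*

**Lemma 4.** *If $\nu\le1$, the fine charged pieces have expected cost $\preceq\mathcal R$.*

**Lemma 5.** *If $\nu>1$, then with high probability $g$ has $\preceq1$ zeros. Moreover, the fine charged top pieces have expected cost $\preceq\mathcal R$.*

For $\nu\le1$, combine (2) with Lemmas 3 and 4. For $\nu>1$, the first part of Lemma 5 applies to both $g$ and $g_t$, so each round has $\preceq1$ pieces. Its regret is then $\preceq z_J$ for the top piece $J$. The symmetry used for (2) restricts attention to charged top pieces, and Lemmas 3 and 5 finish the proof. ∎

## 5 Conclusion

We have determined the optimal Bayesian regret of adaptive sensor placement under Matérn Cox priors, up to powers of $L$, and shown that TS attains it. Since the lower bound allows full observation, the loss from seeing only the sensed region is also at most a power of $L$.

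We have not determined the correct logarithmic factors. The analysis assumes a correctly specified prior and exact posterior sampling and optimisation. It would be useful to relax these assumptions, and to treat sensing regions in the plane, where Lemma 1 has no direct analogue.

## A Upper bound proofs

We sort pieces into classes by rounding their parameters down to powers of two. Each parameter takes $O(\log T)$ values, so it suffices to bound one class at a time. The constants $K_1,K_2,\dots$ are sufficiently large and are chosen in that order.

### Properties of the prior

Put $\alpha=\min(\nu,1)$, $\gamma=\min(\nu,2)$ and $\beta=\nu-1/\log T$. Fix a smooth bump $0\le\kappa\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**(P1)** With high probability $\sup_{[0,1]}|f|=O(\sqrt{\log T})$, and the $C^\beta[0,1]$ norms of $f$ and $g$ are $\preceq1$.

To see this, let $k=\lceil\nu\rceil-1$. The increments of $f^{(k)}$ at distance $r\le 1$ have variance $\lesssim r^{2(\nu-k)}\log(e/r)$. By Dudley's modulus of continuity and the Borell–TIS inequality (Adler and Taylor, 2007, Chapters 1–2), they are bounded by $r^{\nu-k}\log(e/r)$ times a random variable with Gaussian tails. The suprema of $f,\dots,f^{(k)}$ also have Gaussian tails. The assumptions on $\phi$ transfer the bound to $g$.

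For lengths $\ell\ge T^{-O(1)}$ we have $\ell^\beta\asymp\ell^\nu$. So on an interval of such a length, $g$ oscillates by $\preceq\ell^\alpha$. If $\nu>1$, then $g'$ oscillates by $\preceq\ell^{\gamma-1}$, and $g$ is within $\preceq\ell^\nu$ of its Taylor polynomial of degree $k$. The same statements hold for every $g_t$ and $D_t$.

**(P2)** Choose $c_0>0$ so that $|g(x)|\le c_0$ implies $|f(x)-u|\le1$, and hence $\phi'(f(x))\asymp1$. We have $P(|g(x)|\le\Delta)\lesssim\Delta$. If $\nu>1$, then $f(x)$ and $f'(x)$ are independent nondegenerate Gaussians, so for $\Delta\le c_0$,
$$P(|g(x)|\le\Delta,\ |g'(x)|\le\sigma)\lesssim\Delta\sigma .$$

**(P3)** A smooth compactly supported $v$ has Cameron–Martin norm given by $\|v\|^2\asymp\int(1+|\omega|)^{2\nu+1}|\hat v|^2$. For a fixed profile rescaled to width $\ell\le1$, this gives $\|v\|\asymp\ell^{-\nu}$. We may write
$$f=f_\perp+\xi\,v/\|v\|,$$
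where $\xi$ is standard normal and independent of $f_\perp$.

With high probability $|\xi|\le R$, for some $R\asymp\sqrt{\log T}$. For all directions used below, $v/\|v\|$ is bounded in $C^\beta$. When conditioning on $f_\perp$, we may therefore assume that the bounds of (P1) hold for all $|\xi|\le R+1$. Write $F_B(\xi)$ for $g(B)$ as a function of $\xi$. Then
$$F_B'=\int_B\phi'(f)\,\frac{v}{\|v\|},\qquad F_B''=\int_B\phi''(f)\,\frac{v^2}{\|v\|^2}.$$

**Lemma 6.** *Let $(F_B)$ be a uniformly bounded family of functions on $[-R-1,R+1]$ with $|F_B'|,|F_B''|\le mj$, where $m,R\ge1$. Consider the points of $[-R,R]$ at which two members are within $z$ of the supremum and have derivatives differing by at least $j$. These points lie in a set of measure $O(mRz/j)$.*

*Proof.* Put $\tau=4z/j$. The claim is trivial if $\tau>1$. Otherwise, each function $F_B(\xi)+mj\xi^2/2$ is convex. Their supremum $H$ is convex and has slopes bounded by $mj(R+2)$. At a point of the stated kind, the tangents of the two members give
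$$H(\xi+\tau)+H(\xi-\tau)-2H(\xi)\ge j\tau-2z=2z .$$
The left side is nonnegative everywhere, and its integral over $[-R,R]$ is at most $2\tau^2mj(R+2)$. Divide by $2z$. ∎

### Proof of Lemma 2

Fix a cell $Q$. Let $E_r$ be either $A_r\cap Q$, or the set that equals $Q$ when $Q\subseteq A_r$ and is empty otherwise. Let $Y_r(E_r)$ count the events of round $r$ in $E_r$. Given $\lambda$, the process
$$\exp\sum_{r<t}\big(\theta Y_r(E_r)-(e^\theta-1)\lambda(E_r)\big)$$
is a martingale. Apply Markov's inequality with a union bound over cells, rounds and dyadic $|\theta|\in[1/T,1]$. With high probability,
$$\Big|\sum_{r<t}\big(Y_r(E_r)-\lambda(E_r)\big)\Big|\preceq1+\Big(\sum_{r<t}|E_r|\Big)^{1/2}.$$
The sample $\lambda_t$ has the same joint law with the past as $\lambda$, so it satisfies the same bound. Subtracting,
$$\Big|\sum_{r<t}D_t(E_r)\Big|\preceq1+\Big(\sum_{r<t}|E_r|\Big)^{1/2}. \tag{3}$$

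(a) The interval attaining $z_J$ is a union of $O(\log T)$ cells and a remainder of length $O(T^{-3})$. So some cell $Q\subseteq J$ has $|D_t(Q)|\succeq z$, which also forces $z\preceq|Q|$. Assign $J$ to this cell.

If $Q$ was fully sensed in $n$ earlier rounds, (3) gives $nz\preceq1+\sqrt{n|Q|}$, and so $n+1\preceq|Q|/z^2$. Each assignment to $Q$ increases $n$. Summing over the cells in $W$ gives $\preceq|W|/z^2$ pieces, each costing less than $2z$.

(b) Take the last round $t$ in which the indicator is one, and let $X=\sum_{r<t}|A_r\cap Q|$. Since $D_t$ has constant sign on $Q$, (3) gives $\Delta X\preceq1+\sqrt X$. As $\Delta\preceq1$, we obtain $X+1\preceq\Delta^{-2}$. ∎

### Proof of Lemma 3

Consider coarse charged pieces with $z\le z_J<2z$, and put $\ell=w_0/8$. If one occurs, then (1) gives a $4z$-optimal action $B$ such that $B\setminus A$ or $A\setminus B$ contains the support of a bump $v=\kappa((\cdot-x)/\ell)$ with $x\in\ell\mathbb Z$. The existence of such a $B$ is a property of $g$ alone.

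By (P1), $\phi'(f)\ge T^{-o(1)}$. So Lemma 6 applies in direction $v$ with $j=T^{-o(1)}$ and $m=T^{o(1)}$. After a union bound over $x$, the property has probability at most $T^{o(1)}z$. When it holds, the class costs $\preceq1/z$ by Lemma 2(a). ∎

### Proof of Lemma 4

For $x\in\ell\mathbb Z$, define the *window* $W=[x-22\ell,x+22\ell]$ and two test functions supported in it,
$$\psi^\pm(y)=\kappa\Big(\frac{y-x}{\ell}\Big)-\kappa\Big(\frac{y-x}{\ell}\mp20\Big).$$
Both have integral zero. Put $N(\ell)=\min(U,\ell^{\nu-1})$. Then
$$\mathbb E\,\#\{W:\ W\text{ contains }0,\ 1\text{ or an endpoint of }A\}\preceq N(\ell). \tag{4}$$
Indeed, there are $O(U)$ such windows. Also, a window inside $(0,1)$ that contains an endpoint has $|g(x)|\preceq\ell^\nu$, which has probability $\preceq\ell^\nu$.

Call $W$ *$(z,\theta)$-contested* if both of the following hold:

- $|g|\le c_0$ somewhere in $W\cap[0,1]$;
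- two $z$-optimal actions $B,B'$ satisfy $|\psi(B)-\psi(B')|\ge\theta\ell$ for $\psi=\psi^+$ or $\psi=\psi^-$.

This is a property of $g$ alone. The next lemma is the main step.

**Lemma 7.** *Suppose that $T^{-3}\le\ell\le w_0$, $1\ge\theta\succeq1$ and $T^{-O(1)}\le z\le\theta\ell^{1+\nu}/L$. The expected number of $(z,\theta)$-contested windows is $\preceq N(\ell)\,z/\ell^{1+\nu}$.*

*Proof.* Fix $W$ and $\psi$. Apply (P3) with $v=\psi$ and condition on $f_\perp$. Let $\Xi$ be the set of $|\xi|\le R$ for which $W$ is contested through $\psi$, and suppose that it is nonempty.

As $y$ ranges over $W\cap[0,1]$ and $\xi$ over $[-R-1,R+1]$, the value $f(y)$ varies by $\preceq\ell^\nu$. This variation is $o(\theta)$ because $\ell\le w_0$. So $\phi'(f)=a+o(\theta)$ throughout, for some $a\asymp1$. Uniformly in $B$ and $\xi$,
$$F_B'(\xi)=\frac{a\,\psi(B)+o(\theta\ell)}{\|\psi\|}.$$
Put $j=a\theta\ell/(2\|\psi\|)\asymp\theta\ell^{1+\nu}$. Lemma 6, with $m\preceq1$, gives $|\Xi|\preceq z/\ell^{1+\nu}$. This suffices for the $O(1)$ windows containing $0$ or $1$.

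Now let $W\subset(0,1)$ and $\xi_0\in\Xi$. One of the two actions, say $B$, has $|\psi(B)|\ge\theta\ell/2$. Suppose that $\psi(B)>0$, the other sign being symmetric. Then $F_B'\ge(1-o(1))j$ throughout. Any action with no endpoint in $W$ has $\psi$-integral zero, and hence derivative $o(j)$.

Since $B$ is $z$-optimal at $\xi_0$, it beats all such actions when $\xi_0+2z/j\le\xi\le R+1$. For these $\xi$, the optimal action has an endpoint in $W$.

We have $2z/j=O(1/L)\le1/R$. Let $\varphi$ be the standard normal density. The interval $[\xi_0+1/R,\xi_0+2/R]$ has Gaussian mass $\gtrsim\varphi(\xi_0)/R$. Consequently
$$P(\xi\in\Xi\mid f_\perp)\le|\Xi|\sup_\Xi\varphi\preceq\frac{z}{\ell^{1+\nu}}\,P(A\text{ has an endpoint in }W\mid f_\perp).$$
Take expectations, sum over windows and use (4). ∎

Consider now the fine charged pieces with $z\le z_J<2z$ and $w\le|J|<2w$. Let $M$ be the move of $J$. By (1), the action $B=A\triangle M$ is $4z$-optimal, and $J\subseteq B\setminus A$.

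At least one endpoint of $J$ is a zero of $g$ or of $g_t$. Also $\sup_J|D_t|\preceq z/w+w^\nu$, by (P1). Hence
$$\sup_J|g|\preceq z/w+w^\nu. \tag{5}$$

We show that the class has expected cost either at most $T^{o(1)}$ or
$$\preceq N(\ell)\min(T\ell^{1+\nu},\ell^{-\nu})\quad\text{for some }\ell. \tag{6}$$
The function $N(\ell)\ell^{1+\nu}$ is increasing and $N(\ell)\ell^{-\nu}$ is decreasing. So the expression in (6) is largest at $\ell=h$, where it equals $\mathcal R$.

**Case 1: $z\le w^{1+\nu}/L^2$.** Take $\ell=w/8$, and choose $x\in\ell\mathbb Z$ with $[x-2\ell,x+2\ell]\subseteq J$. Then $J\subseteq W$. Choose the test function whose negative bump lies on a side of $J$ that does not contain its partner. This bump misses $M$, so $\psi(B)-\psi(A)\ge\ell$. Together with (5), this shows that $W$ is $(4z,1)$-contested.

A window holds $O(1)$ pieces of the class in each round. By Lemma 2(a), its cost is therefore $\preceq\min(Tz,w/z)$. Lemma 7 bounds the expected cost of the class by
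$$\preceq N(\ell)\,\ell^{-1-\nu}\min(Tz^2,w).$$
Since $z\le w^{1+\nu}$, this gives (6).

**Case 2: $z>w^{1+\nu}/L^2$.** Put $\Delta=z/w$, $q=\max(w,\Delta^{1/\nu})$ and $\ell=L^{K_2}q$. Then $q^\nu/L^2\le\Delta\le q^\nu$.

We first show that the pieces of the class inside one window cost
$$\preceq\min(T\ell^{1+\nu},\ell^{-\nu}). \tag{7}$$
The first bound follows from $z_J\le2\Delta|J|$. For the second there are two possibilities.

- If $\Delta\le L^{K_1}w^\nu$, then $w\succeq\ell$, and Lemma 2(a) gives cost $\preceq\ell/z\preceq1/\Delta$.
- Otherwise, take cells of length $\asymp qL^{-K_1/\nu}$. Since $\sup_J|D_t|\ge\Delta/2$, (P1) gives $|D_t|\ge\Delta/4$ on each such cell that meets $J$. The window meets $\preceq1$ of these cells, so Lemma 2(b) gives cost $\preceq\Delta\cdot\Delta^{-2}$.

This proves (7). If $\ell>w_0$, summing (7) over all windows gives at most $T^{o(1)}$. So assume that $\ell\le w_0$.

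Assign $J$ to a window whose centre $x$ is within $\ell/2$ of it. The windows counted in (4) contribute at most (6). Any other assigned window $W$ lies in $(0,1)$ and is disjoint from $A$. Then $J$ has index $1$. By Lemma 1 its partner, if any, lies in $A$ or is a different gap of $A$, so it misses $W$. Thus $B\cap W=J$.

Let $I\supseteq J$ be an interval of length $2q$. It lies in $[x-\ell,x+\ell]$. The set $B\cup I$ is an action. By (5) and (P1) it is $z'$-optimal for some $z'\preceq q^{1+\nu}$, where the implied power of $L$ does not depend on $K_2$. Moreover,
$$\psi^+(B\cup I)-\psi^+(A)=2q .$$
So $W$ is $(z',\theta)$-contested with $\theta=2q/\ell$. For large $K_2$,
$$z'\le2q^{1+\nu}L^{K_2\nu-1}=\theta\ell^{1+\nu}/L .$$
By Lemma 7, the expected number of these windows is $\preceq N(\ell)$. With (7) this gives (6). ∎

### Proof of Lemma 5

Here $\mathcal R=1/h=Tb^2$.

**The number of zeros.** Call a dyadic interval of length $\ell\ge T^{-O(1)}$ *crowded* if it contains at least $\lceil\nu\rceil$ zeros of $g$. By Rolle's theorem and (P1), its left endpoint then satisfies $|f-u|\le L^K\ell^\nu$ for a constant $K$. The expected number of such points in $\ell\mathbb Z\cap[0,1]$ is $\preceq\ell^{\nu-1}$. So with high probability there are none at some scale $T^{-O(1)}$.

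Apply (P3) to a bump centred at $x$ and supported in $(x-d,x+d)$. It shows that, given $f$ on $(-\infty,x-d]$, the density of $f(x)$ is $O(d^{-\nu})$. Consider increasing $p$-tuples of grid points that satisfy the inequality above and have gaps at least $n_0\ell$. Their expected number is at most
$$2\ell^{-1}\Big(O(L^K)\sum_{n\ge n_0}n^{-\nu}\Big)^{p-1}.$$
Choose $n_0\preceq1$ to make the bracket at most $1/2$, and take $p$ to be a large multiple of $\log T$. With high probability, each of the $O(\log T)$ scales then has at most $pn_0$ crowded intervals. So $\preceq1$ maximal uncrowded intervals cover $[0,1]$, and $g$ has $\preceq1$ zeros.

It follows that $A$ and $A_t$ have $\preceq1$ components. By (1), if $J$ is the top piece, then
$$A_t\text{ is }z'\text{-optimal for both }g\text{ and }g_t,\text{ with }z'\preceq z_J. \tag{8}$$

**Two kinds of piece.** Let $I$ be a piece with $T^{-3}\le|I|<w_0$. Approximating $D_t$ by a linear function gives $\sup_I|D_t|\preceq z_I/|I|+|I|^\gamma$. Each endpoint of $I$ in $(0,1)$ is a zero of $g$ or of $g_t$. Hence, on $I$,
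$$|g|+|g_t|+|I||g'|\preceq\frac{z_I}{|I|}+
\begin{cases}|I|^\gamma&\text{if }I\subset(0,1),\\ |I|&\text{if }I\text{ contains }0\text{ or }1.\end{cases} \tag{9}$$
Call $I$ *narrow* if the first term on the right is at least the second, and *wide* otherwise.

**Narrow top pieces.** Consider the class $\Delta\le z_J/|J|<2\Delta$. By (9), $|g|+|g_t|\preceq\Delta$ on $J$. Call $x\in J$ *active* if $|D_t(x)|\ge\Delta/2$. The other points contribute at most $z_J/2$ to $\int_J|D_t|$, which is at least $z_J$. So $z_J$ is $\preceq\Delta$ times the measure of the active points.

By (P2), the expected cost of the class is $\preceq T\Delta^2$. If $\Delta\ge w_0$, Lemma 2(b) on cells of length $\succeq\Delta$ gives cost at most $T^{o(1)}$. For $\Delta<w_0$ we prove the bound $\preceq\Delta^{-1/\nu}$. This suffices because $\min(T\Delta^2,\Delta^{-1/\nu})\le1/h$.

Let $\rho$ be the distance from $x$ to $\{0,1\}$, and let $\sigma=\max(|g'(x)|,|g_t'(x)|)$, both rounded down to powers of two. Points with $\rho<1/T$ cost $\preceq1$. For the others put
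$$r=\min(\Delta^{1/\gamma},\rho),\qquad \ell=L^{-K_3}\min(\Delta^{1/\nu},\sigma^{1/(\gamma-1)},\rho).$$

*Points with $\sigma>L^{K_4}\Delta/r$.* Here $\ell\ge L^{-K_3}r$, so $\sigma\ell\ge L^{K_4-K_3}\Delta$. The steeper of $g$ and $g_t$ at $x$ has slope of constant sign and size at least $\sigma/2$ on $[x-3\ell,x+3\ell]$. Suppose that it increases, the other case being symmetric. Its size on $J$ is $\preceq\Delta$, so $|J|\preceq\Delta/\sigma$ and $z_J\preceq\Delta^2/\sigma$.

Since $x\in A_t$, the set $A_t\cup[x,x+3\ell]$ is an action. Under the steeper function its reward exceeds that of $A_t$ by at least
$$\tfrac14\sigma\ell\,\big|[x+\ell,x+3\ell]\setminus A_t\big|-L^{O(1)}\Delta^2/\sigma .$$
By (8), the uncovered length is $\preceq\Delta^2/(\sigma^2\ell)$, and is thus at most $\ell$ for large $K_4$. Therefore $A_t$ contains a subinterval of $[x,x+3\ell]$ of length $\succeq\ell$.

The Taylor polynomial of $D_t$ at $x$ has size at least $\Delta/2$ there. By equivalence of norms on polynomials of bounded degree, it has size $\succeq\Delta$ throughout some cell of length $\succeq\ell$ in that subinterval. These powers of $L$ do not depend on $K_3$. For large $K_3$, the same is therefore true of $D_t$.

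For fixed $x$ there are $\preceq1$ possible cells. By Lemma 2(b), $x$ is active in this class in $\preceq\Delta^{-2}/\ell$ rounds. It can be active only if $|g(x)|\preceq\Delta$ and $|g'(x)|\le2\sigma$. By (P2), the expected cost per unit length at $x$ is
$$\preceq\Delta\cdot\frac{1}{\Delta^2\ell}\cdot\Delta\sigma=\frac\sigma\ell\preceq\Delta^{-1/\nu}+\frac1\rho .$$
In the last step, $\sigma^{1-1/(\gamma-1)}=1$ if $\gamma=2$, while $\sigma^{1/(\gamma-1)}\ge\Delta^{1/\nu}$ if $\gamma=\nu$. Integrating over $x$ gives the required bound.

*Points with $\sigma\le L^{K_4}\Delta/r$.* We treat these together, without sorting by $\sigma$. The point $x$ lies in a cell of length at most $r$, and $\succeq r$, on which
$$|D_t|\ge\Delta/4,\qquad |g|\preceq\Delta,\qquad |g'|\preceq\Delta/r .$$
Each such cell costs $\preceq1/\Delta$ by Lemma 2(b).

For $r=\Delta^{1/\gamma}$, (P2) bounds the expected number of these cells by $\preceq\Delta^2/r^2$. Their expected cost is $\preceq\Delta^{1-2/\gamma}\le\Delta^{-1/\nu}$. For each smaller value $r=\rho$ there are $\preceq1$ cells, each involved with probability $\preceq\Delta$. Their expected cost is $\preceq1$.

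**Wide top pieces.** By (9), a wide piece has $z_J\le|J|^2$, and $|g|\preceq|J|$ on it. By (P2), those with $|J|\le b$ have expected cost $\preceq Tb^2$.

For the rest, fix $z\le z_J<2z$. We will use a length scale $w\in[b/2,w_0]$ and a grid in $[0,1]$ of mesh $cw$, where $c$ is a small constant. Suppose that $y$ is within distance $w$ of a wide piece shorter than $2w$. By (9) and (P1), either
$$|g(y)|\preceq w^\gamma\quad\text{and}\quad|f'(y)|\preceq w^{\gamma-1}, \tag{10}$$
or
$$y\text{ is within }3w\text{ of }\{0,1\}\quad\text{and}\quad|g(y)|\preceq w. \tag{11}$$

We need a local form of Lemma 6. Let $\mathcal W\subseteq[0,1]$ be a union of at most two intervals of length $O(w)$. Let $\|v\|\asymp1$, with $|v|\lesssim d$ on $\mathcal W$ and $d\lesssim1$. A *tie* is a pair of $z'$-optimal actions $B,B'$, each with $\preceq1$ components, that agree outside $\mathcal W$ and satisfy
$$\Big|\int(1_B-1_{B'})\,\phi'(f)\,v\Big|\gtrsim wd .$$
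We claim that
$$P(\text{a tie exists}\mid f_\perp)\preceq\frac{z'}{wd}. \tag{12}$$

To see this, consider the family of sets $E\subseteq\mathcal W$ for which $E\cup(B\setminus\mathcal W)$ is an action. Both $B\cap\mathcal W$ and $B'\cap\mathcal W$ are within $z'$ of its best member. The family depends only on the number of components of $B\setminus\mathcal W$ and on which ends of $\mathcal W$ they touch. So there are $\preceq1$ possible families. Apply Lemma 6 to each, with $j\asymp wd$ and $m\preceq1$.

*Case A: $J$ has no partner, or its partner $J'$ is narrow or shorter than $T^{-2}$.* Let $w\le|J|<2w$. Any partner has $|g(J')|\preceq z$. By Lemma 1 and (1), two actions that differ exactly on $J$ are then $z'$-optimal, with $z'\preceq z$. They are $A\triangle J'$ and $A\triangle M$ if $J'$ has index $-1$, and $A$ and $A\triangle J$ otherwise.

Take a grid point $y\in J$, and let $\mathcal W$ consist of the points of $[0,1]$ within $3w$ of it. Take $v=1$ on $[0,1]$ and $d=1$. The two actions form a tie. The derivative $f'(y)$ is determined by $f_\perp$. By (10)–(12), the expected number of grid points that can occur is
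$$\preceq\big(w^{-1}\cdot w^{\gamma-1}+1\big)\frac zw\preceq zw^{\gamma-3}.$$

*Case B: the partner is wide and has length at least $T^{-2}$.* Let the longer of the two pieces have length in $[w,2w)$, and put $B=A\triangle M$. Choose an endpoint $y_0$ of the shorter piece so that $(1_B-1_A)(x)\,(x-y_0)$ has constant sign. This is the end facing the longer piece if $1_B-1_A$ has opposite signs on the two pieces, and the other end otherwise.

Take a grid point $y$ within $cw$ of $y_0$ and a grid point $y'$ in the longer piece. Let $\mathcal W$ consist of the points of $[0,1]$ within $3w$ of $y$ or $y'$. Take $v(x)=x-y$ on $[0,1]$, and put $d=|y-y'|+w$.

On both pieces $\phi'(f)\asymp1$. With $y_0$ in place of $y$, the integral defining a tie would have size $\gtrsim wd$. Using $y$ changes it by $O(cw^2)$. So $A$ and $B$ form a tie with $z'=4z$.

Since $v(y)=0$, the value $g(y)$ is determined by $f_\perp$. The expected number of grid points $y$ that satisfy (11) or the first condition of (10) is $\preceq w^{\gamma-1}$. By (12), the expected number of pairs $(y,y')$ that can occur is
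$$\preceq w^{\gamma-1}\max_y\sum_{y'}\frac{z}{w(|y-y'|+w)}\preceq zw^{\gamma-3}.$$

In both cases $J\subseteq\mathcal W$, and each set $\mathcal W$ costs $\preceq w/z$ by Lemma 2(a). The expected cost of the class is therefore $\preceq w^{\gamma-2}\lesssim b^{\gamma-2}$. The last quantity is $1$ if $\nu\ge2$, and $h^{-\nu(2-\nu)}\le1/h$ otherwise. ∎

## B Proof of the lower bound

### Proof of Theorem 2

Let $\mathcal F$ be generated by all events of all $T$ rounds. Put $\bar g=\mathbb E[g\mid\mathcal F]$, which is continuous, and $\bar A=A(\bar g)$. In every round, every policy has expected regret at least
$$\delta=\mathbb E\,[V(g)-g(\bar A)].$$
It suffices to prove that $\delta\succeq\min(U,h^{\alpha-1})\,b^{1+1/\alpha}$, since $T$ times the right side is $\mathcal R$.

**Step 1: the posterior remains uncertain.** Put $b'=b/L$. Fix $y\in[0,1]$, and define
$$E=\{|f(y)-u|\le b'\},\qquad v=3b'\kappa((\cdot-y)/h).$$
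Then $\|v\|\asymp1/L$. Let $P$ be the joint law of $f$ and the events, and let $P'$ be the joint law of $f-v$ and the events.

Put $\eta=\log(\phi(f+v)/\phi(f))$, and let $Y$ be the counting measure of all events. The Cameron–Martin formula and the Poisson likelihood give
$$\log\frac{dP'}{dP}=-\xi\|v\|-\tfrac12\|v\|^2+\int_0^1\eta\,(dY-T\lambda\,dx)-T\int_0^1\lambda\,(e^\eta-1-\eta)\,dx .$$
On $E$ and the event in (P1), we have $\eta=O(b')$, and $\lambda\asymp1$ on the support of $v$. Also $Thb'^2=L^{-2}$. By Bernstein's inequality, the log-likelihood ratio is therefore $o(1)$ on $E$, outside an event $G$ of probability $O(T^{-K_0})$.

The events have the same law under $P$ and $P'$. Since $v(y)=3b'$, the functions $f$ and $f-v$ cannot both lie in $E$. Thus
$$1-P(E\mid\mathcal F)\ge P'(E\mid\mathcal F)\ge\tfrac12\big(P(E\mid\mathcal F)-P(G\mid\mathcal F)\big).$$
By Markov's inequality, $P(E\mid\mathcal F)\le2/3+o(1)$ with high probability.

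Divide $[0,1]$ into closed *bins* of equal length $q\le h/4$. By (P1) we can choose $q\succeq b^{1/\alpha}$ so that, with high probability, $g$ oscillates by at most $b'/L$ on every interval of length $q$. Markov's inequality then shows that, with high probability, $\bar g$ oscillates by at most $2b'/L$ on every bin.

Apply the preceding bound to the midpoint of each bin. With high probability, every bin $Q$ satisfies
$$\mathbb E\big[\,|g(Q)|\;\big|\;\mathcal F\big]\gtrsim b'q. \tag{13}$$

**Step 2: endpoints incur regret.** Mark the bins that contain an endpoint of $\bar A$ in $(0,1)$. Such an endpoint is a zero of $\bar g$, so $|\bar g|\le2b'/L$ on marked bins.

Select at least half of the marked bins, no two adjacent. Adding any of them to $\bar A$, or removing it, does not increase the number of components. Hence
$$V(g)-g(\bar A)\ge\sum_{Q\text{ selected}}\big[\max(g(Q),0)-g(Q\cap\bar A)\big].$$
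Since $\max(a,0)=(|a|+a)/2$, (13) shows that each term has conditional expectation $\gtrsim b'q$.

Let $\Omega_k$ be the event that at least $k$ bins are marked. We have shown that $\delta\gtrsim kb'q$ whenever $P(\Omega_k)$ is bounded below by a positive constant.

**Step 3: having few endpoints also incurs regret.** Outside $\Omega_1$, the action $\bar A$ is empty or equal to $[0,1]$. With positive probability $g(0)<0<g(1)$, and then some single interval is strictly better than both. So there is a constant $c_1>0$ such that, with probability at least $2c_1$, both have regret at least $c_1$.

Either $P(\Omega_1)\ge c_1$ or $\delta\ge c_1^2$. In both cases $\delta\succeq b^{1+1/\alpha}$. This proves the theorem when $\nu\ge1$ or $U=1$.

Now let $\nu<1$ and $U\ge2$. Let $Z$ count the blocks $[ih,(i+1)h)\subset[0,1]$ for which
$$f(ih)-u\in[b,2b],\qquad f(ih+h/2)-u\in[-2b,-b].$$
We have $\mathbb E(f(x)-f(y))^2\asymp|x-y|^{2\nu}$, so each block is counted with probability $\asymp b$. The joint density of $f(x)$ and $f(y)$ is $\lesssim|x-y|^{-\nu}$, which is integrable on $[0,1]^2$. Hence
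$$\mathbb EZ\asymp h^{\nu-1},\qquad \mathbb EZ^2\lesssim h^{2\nu-2}.$$
By the Paley–Zygmund inequality there is a constant $c_2>0$ such that
$$P(Z\ge3k)\ge3c_2\qquad\text{for }k=\lfloor\min(U/2,\,c_2h^{\nu-1})\rfloor .$$

A counted block contains an interval of length $q$ on which $g\gtrsim b$, and another on which $-g\gtrsim b$. Suppose that $Z\ge3k$. An action with at most $k$ components has no endpoint in at least $k$ counted blocks. In each of these it can gain $\gtrsim bq$ by using one more sensor. Since $2k\le U$, every such action has regret $\gtrsim kbq$.

If $P(\Omega_k)\ge c_2$, Step 2 applies. Otherwise, outside $\Omega_k$, let $B$ be the union of $\bar A$ and the marked bins. Each component of $B$ contains a marked bin or equals $[0,1]$, so $B$ has at most $k$ components. Also $\bar g(B)\ge\bar g(\bar A)-2kqb'/L$. Since $B$ and $\Omega_k$ are $\mathcal F$-measurable,
$$\delta\ge\mathbb E\big[(V(g)-g(B))\,\mathbb I_{\Omega_k^c}\big]-o(kbq)\gtrsim kbq .$$
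The last step uses $P(\{Z\ge3k\}\setminus\Omega_k)\ge2c_2$.

In both cases $\delta\succeq\min(U,h^{\nu-1})\,b^{1+1/\nu}$, as required. ∎
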